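# Quantifying Heuristics When the Designs Share Their Noise

Claude

*Autonomous unpublished manuscript*

**Abstract** A heuristic design can be judged to lie in the top fraction $p$ of a search space when it is observed to be better than $N$ uniformly sampled designs. The known guarantee for this test needs an independent noise in every evaluation. A crude model, however, often makes its errors on the components of a design, and designs with common components inherit the same errors. We study the test when every design is a set of $m$ components and its noise is the sum of I.I.D. component noises. The performance function and the noise distribution are arbitrary. We prove that the Type II error probability exceeds the sharp bound for independent noise by at most a constant times the mean overlap of two good designs, measured outside the heuristic design. A second bound has optimal coefficients. For tours on $n$ cities, with $n$ large and $p\le 1/8$, the worst error over all performance functions and noise distributions has exact order $1/(1+Np)+1/n+\ln(1/p)/(n\ln n)$. For fixed $p<e^{-2}$ and $n,N\to\infty$, it is asymptotic to $(2/n)/(1-e^{-2Np/n})$.

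**Keywords** Ordinal Optimization · Heuristic · Hypothesis Testing · Common random numbers

## Key notations

| Symbol | Meaning |
|---|---|
| $\mathcal C$ | The set of components |
| $\Theta$ | The search space, a family of $m$-element subsets of $\mathcal C$ |
| $G$, $p$ | The good enough set, and its fraction of $\Theta$ |
| $\theta_H$ | The heuristic design |
| $N$ | The number of uniform samples |
| $J,\ \hat J$ | True and observed performance |
| $\xi_c$, $\xi(S)$ | The noise of component $c$, and the sum of the noises over $S$ |
| $\beta$, $\beta_{\rm ind}$ | The Type II error probability, and its sharp bound under independent noise |
| $\rho$ | The mean overlap of two good designs |

## 1 Introduction

The search space of a discrete event dynamic system is usually too large to enumerate, so designs are often produced by heuristics. One would then like to know where such a design ranks. Building on Ordinal Optimization (OO) (Ho et al. 1992), Shen et al. (2010) proposed to compare it with $N$ uniformly sampled designs. By their Theorem 1, a design that is observed to beat all the samples can be judged to lie in the top fraction $113.9/N$, with Type II error probability at most 0.05. The size of the noise does not matter, but the noise must be additive and I.I.D. over the evaluations.

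The first example of that paper suggests a question. It is a Traveling Salesman Problem (TSP) in which noise is added to the distances between the cities. If this noise is redrawn for every tour, the theorem applies. If one perturbed distance matrix is used for all the tours, it does not. The second situation arises with common random numbers, and it cannot be avoided when the crude model is an inaccurate table of costs. *Does the guarantee survive when the designs share their noise?*

We answer this question for designs that have the same number of components, with additive I.I.D. component noises. Sharing adds at most $200\rho$ to the sharp bound for independent noise, where $\rho$ is the mean overlap of two good designs (Theorem 2). Another bound has optimal coefficients (Theorem 1). For the TSP with many cities, these results give the order of the worst error for all $N$ and all $p\le1/8$, and its exact asymptotics for fixed $p<e^{-2}$ (Theorem 3). In particular, the worst error has a floor that more sampling cannot remove.

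Correlated noise has been studied in OO as a problem of selection. Deng et al. (1992) found that correlation generally helps, and Fu et al. (2007) allocate the simulation budget under correlated sampling. These works do not bound the rank of a given design. Distribution-free rank tests can be justified by a transitive symmetry in place of independence (see, e.g., Lunde et al. 2026), but the good enough set need not have any symmetry.

The closest mathematical tools are of two kinds. Finner's (1992) inequality and the related tail bounds (Gavinsky et al. 2015; Pelekis et al. 2017) depend on the *largest* frequency of a component. They give nothing here if a single component lies in all the good designs. Maximal correlation inequalities (Dembo et al. 2001; Yu 2008; Guo and Zhang 2019) depend on the *mean* overlap, but through Chebyshev's inequality they yield only $\rho\ln(1/\rho)$, which is the wrong order for the TSP. We join the two through an entropy estimate and a truncation, and this removes the logarithm. To our knowledge the question has not been treated before.

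Section 2 reviews the independent case and the tools. Section 3 sets up the model, Section 4 presents the bounds, and Section 5 gives three examples. Section 6 concludes. The longer proofs are in the appendices.

## 2 Preliminary

### 2.1 Brief overview of the test under independent noise

Suppose that every evaluation has its own I.I.D. noise and that the heuristic design is not in the top fraction $p$. If $k$ samples are in the top fraction $p$, the heuristic design can beat them only by having the smallest of $k+1$ noises. Averaging $1/(k+1)$ over the binomial law of $k$ bounds the Type II error probability by

$$\beta_{\rm ind}=\int_0^1(1-pv)^N\,dv=\frac{1-(1-p)^{N+1}}{(N+1)p}.\tag{1}$$

This value is approached when the good designs nearly tie with the heuristic design and all the others are far worse. The argument is the standard one for rank tests, and we claim no novelty for it. It replaces the constant 113.9 by 20, so we take Eq. 1 as the benchmark.

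### 2.2 Brief overview of three inequalities

Let $\xi_c$, $c\in\mathcal C$, be finitely many I.I.D. random variables.

*Finner's inequality* (Finner 1992). Let $f_i$ be a bounded positive function of $(\xi_c)_{c\in S_i}$. Let $w_i\ge0$ satisfy $\sum_{i:\,c\in S_i}w_i\le1$ for every $c$. Then

$$E\prod_i f_i^{w_i}\le\prod_i(Ef_i)^{w_i}.\tag{2}$$

*Han's inequality* (Han 1978), in relative entropy form. Let $A$ be an event of probability $v>0$ that depends symmetrically on $b$ of the variables. Let $y$ be $1/v$ times the conditional probability of $A$ given $j$ of them. Then

$$E[y\ln y]\le\frac jb\ln\frac1v.\tag{3}$$

Indeed, the left side is the relative entropy $d_j$ of the law of $j$ variables given $A$ with respect to their unconditional law. By the chain rule and exchangeability, $d_j-d_{j-1}$ is nondecreasing in $j$. Also $d_0=0$ and $d_b=\ln(1/v)$.

*The maximal correlation inequality* (Dembo et al. 2001; Yu 2008; Guo and Zhang 2019). Let $f$ and $f'$ be bounded symmetric functions of the variables in nonempty sets $S$ and $S'$. Then

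$$\operatorname{Cov}(f,f')\le\frac{|S\cap S'|}{\sqrt{|S||S'|}}\sqrt{\operatorname{Var}f\,\operatorname{Var}f'}.\tag{4}$$

This follows from the Hoeffding decomposition, the Cauchy–Schwarz inequality and $\binom rj\le\frac rs\binom sj$ for $1\le j\le r\le s$.

## 3 Problem formulation

We make the following assumptions throughout.

1. Every design in $\Theta$ is an $m$-element subset of a finite set $\mathcal C$. The true performance $J:\Theta\to\mathbb R$, which is to be minimized, is arbitrary.
2. The component noises $\xi_c$ are I.I.D. with an arbitrary distribution, and are drawn once. The observed performance is
$$\hat J(\theta)=J(\theta)+\xi(\theta),\qquad \xi(S)=\sum_{c\in S}\xi_c.\tag{5}$$
3. The heuristic design $\theta_H$ is fixed independently of the noise and the samples. The samples $\theta_1,\dots,\theta_N$ are I.I.D. uniform on $\Theta$ and independent of the noise.

The good enough set $G$ consists of the $p|\Theta|$ best designs, with ties broken arbitrarily. Here $0<p<1$ and $p|\Theta|$ is an integer. We judge that $\theta_H\in G$ when we observe

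$$D_0:\quad \hat J(\theta_H)<\hat J(\theta_i)\ \text{ for every } i \text{ with }\theta_i\ne\theta_H.\tag{6}$$

As in Shen et al. (2010), overrating the heuristic design is called the Type II error. So from now on $\theta_H\notin G$, and we study $\beta=P\{D_0\}$.

We next measure how much the good designs share. Write $E_G$ and $E_\Theta$ for averages over $\theta$ in $G$ and in $\Theta$. For $\theta\in G$ let

$$B_\theta=\theta\setminus\theta_H,\qquad b_\theta=|B_\theta|\ge1,\qquad q_c=E_G\,\mathbf 1\{c\in B_\theta\}.$$

Pick $\theta$ uniformly from $G$, then pick $c$ uniformly from $B_\theta$, and let $Q=q_c$. Define

$$\rho=EQ,\qquad \rho_\eta=E[Q\,\mathbf 1\{Q>\eta\}].\tag{7}$$

Then $\rho$ is the mean of $|B_\theta\cap B_{\theta'}|/|B_\theta|$ over two independent uniform good designs. We call it the mean overlap.

## 4 Quantifying heuristics under shared noise

### 4.1 When the search space is arbitrary

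The good designs share noise with $\theta_H$ and with each other. The first kind of sharing can be removed.

For upper bounds we may assume that the noise has a continuous c.d.f. Otherwise, add an independent $U[0,\delta]$ variable to each $\xi_c$ and let $\delta\to0$. The inequalities in Eq. 6 are strict, so Fatou's lemma carries over any bound that does not depend on the noise distribution.

Let $F_b$ be the c.d.f. of a sum of $b$ noises, and put

$$U_\theta=F_{b_\theta}(\xi(B_\theta)),\qquad Z_v=E_G\,\mathbf 1\{U_\theta\le v\}.$$

Each $U_\theta$ is uniform on $[0,1]$, so $EZ_v=v$.

**Lemma 1** *For noise with a continuous c.d.f.,*

$$\beta\le\int_0^1E(1-pZ_v)^N\,dv.\tag{8}$$

*Proof* The set $\theta_H\setminus\theta$ also has $b_\theta$ elements, so $V_\theta=F_{b_\theta}(\xi(\theta_H\setminus\theta))$ is uniform. The $V$'s depend only on components in $\theta_H$, and the $U$'s only on components outside it. If $\theta_H$ beats $\theta\in G$, then $J(\theta)\le J(\theta_H)$ forces $V_\theta\le U_\theta$.

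Let $M$ be the smallest $U_\theta$ among the good samples, with $M=1$ if there is none. Condition on the samples and the $U$'s, and keep only the comparison with a sample that attains $M$. This gives $\beta\le EM$. Finally, $P\{M>v\mid\xi\}=(1-pZ_v)^N$. $\square$

If $Z_v$ were equal to $v$, Eq. 8 would be Eq. 1. We therefore need to control the lower tail of $Z_v$, including for very small $v$. We do so by treating frequent and infrequent components separately.

**Theorem 1** **Assumptions:** *1–3 of Section 3.*

**Conclusion:** *For every $\eta>0$,*

$$\beta\le\frac{\eta}{1-e^{-Np\eta}}+\min\Big\{P\{Q>\eta\},\ \rho_\eta\ln\frac e{\rho_\eta}\Big\},\tag{9}$$

*where the last expression is read as 0 if $\rho_\eta=0$. In particular,*

$$\beta\le\frac1{Np}+\eta+P\{Q>\eta\}.\tag{10}$$

*None of the three terms in Eq. 10 can be multiplied by a constant smaller than 1.*

If no component lies in more than a fraction $q$ of $\Theta$, then $Q\le q/p$. Taking $\eta=q/p$ in Eq. 9 gives a formula that needs no knowledge of $G$:

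$$\beta\le\frac{q}{p\,(1-e^{-Nq})}.\tag{11}$$

This special case uses only Lemma 1 and Eq. 2. The next theorem replaces the largest frequency by the mean one.

**Theorem 2** **Assumptions:** *1–3 of Section 3.*

**Conclusion:** *For every $N$ and $p$,*

$$\beta\le\beta_{\rm ind}+200\,\rho.\tag{12}$$

Both theorems are proved in Appendix A. Taking $J$ constant and $N\to\infty$ gives a statement about sums alone. A sum of $m$ I.I.D. variables is smaller than all the sums in a family $G$ of other $m$-term sums with probability at most $200\rho$. For $k$ competitors, with all $k+1$ sums disjoint, $\rho=1/k$ and the probability for continuous noise is $1/(k+1)$.

The lower bounds come from noises in which one term dominates the rest.

**Lemma 2** *Fix $\Theta$, a nonempty $G\subset\Theta$, a design $\theta_H\notin G$ and $N$. Let $\bar\beta$ be the supremum of $\beta$ over all noise distributions and all $J$ with good enough set $G$.*

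1. *If every design in $G$ is disjoint from $\theta_H$, then $\bar\beta\ge m\big/\big(m+\sum_c[1-(1-pq_c)^N]\big)$.*
2. *If $r$ components outside $\theta_H$ lie in every design in $G$, then $\bar\beta\ge r/(m+r)$.*
3. *If $r$ components of $\theta_H$ lie in no design in $G$, then $\bar\beta\ge r/|\mathcal C|$.*

*Proof* Let $R>1$, and let $\zeta_c$ be I.I.D. uniform on $[0,1]$. Set $J=0$ on $G$, $J(\theta_H)=1/4$, and $J=mR+1$ elsewhere. Take $\xi_c=-R^{\zeta_c}$ in parts 1 and 3, and $\xi_c=R^{\zeta_c}$ in part 2. Then $\theta_H$ always beats the other designs outside $G$.

As $R\to\infty$, with probability tending to 1, any two of the numbers $R^{\zeta_c}$ differ by a factor greater than $2m$. Each of them then exceeds the sum of any $m$ smaller ones by at least $1/2$. We work on this event.

In part 1, let $S$ be the union of the good samples. Then $D_0$ holds if the largest $\zeta_c$ in $\theta_H\cup S$ belongs to $\theta_H$. This has probability $E[m/(m+|S|)]\ge m/(m+E|S|)$, and $E|S|$ is the stated sum.

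In part 2, $D_0$ holds if the largest $\zeta_c$ among $\theta_H$ and the $r$ components belongs to the latter. In part 3, it holds if the largest $\zeta_c$ in $\mathcal C$ belongs to the $r$ components. $\square$

### 4.2 When the search space is spread

The set $G$ is unknown in practice, so we want a bound on $\rho$ in terms of $\Theta$ and $p$. We say that $\Theta$ has *spread parameter* $\sigma$ if every $S\subset\mathcal C$ is contained in at most a fraction $\sigma^{|S|}$ of the designs. This notion comes from the study of thresholds (see Frankston et al. 2021).

**Corollary 1** **Assumptions:** *1–3 of Section 3, $p\le1/2$, and $\Theta$ has spread parameter $\sigma<1/4$.*

**Conclusion:** *Eq. 12 holds with*

$$\rho\le15\,\sigma+\frac{6\ln(1/p)}{m\ln(1/(4\sigma))}.\tag{13}$$

The proof is in Section B.1.

### 4.3 When the designs are tours

Let $\mathcal C$ be the set of edges between $n$ cities and $\Theta$ the set of undirected tours, so that $m=n$. Suppose that $j\ge1$ edges form $k$ vertex-disjoint paths. Contracting the paths shows that the fraction of tours containing these edges is

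$$2^k\,\frac{(n-1-j)!}{(n-1)!}.\tag{14}$$

Let $\beta^*(n,N,p)$ be the supremum of $\beta$ over all $J$, all $\theta_H\notin G$ and all noise distributions. Here $J$ is any function of the tour, and need not be its length.

**Theorem 3** **Assumptions:** *1–3 of Section 3, with $\Theta$ the set of tours on $n$ cities.*

**Conclusion:**

1. *There are absolute constants $C_1,C_2,n_0>0$ such that, for all $n\ge n_0$, $N\ge1$ and $p\le1/8$, we have $\beta^*\ge2/(n-1)$ and*
$$C_1\Delta\le\beta^*\le C_2\Delta,\qquad\Delta=\frac1{1+Np}+\frac1n+\frac{\ln(1/p)}{n\ln n}.\tag{15}$$
2. *Let $p=p_n\le1/8$. Then $\sup_N(\beta^*-\beta_{\rm ind})\to0$ as $n\to\infty$ if and only if $\ln(1/p_n)=o(n\ln n)$.*
3. *Fix a rational $p<e^{-2}$. As $n\to\infty$ and $N\to\infty$, at any relative rate,*
$$\beta^*=(1+o(1))\,\frac{2/n}{1-e^{-2Np/n}}.\tag{16}$$

The proof is in Sections B.2 and B.3. By Eq. 16, shared noise is asymptotically as good as independent noise in the worst case while $Np\ll n$. Once $Np\gg n$, the worst error settles at $2/n$.

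## 5 Examples

*Example 1* A 1001-city TSP

Each edge lies in a fraction $q=0.002$ of the tours. With $N=1000$, Eq. 11 gives $\beta\le0.00232/p$. So a heuristic tour that beats all the samples on one perturbed distance matrix can be judged to lie in the top 4.7%, with Type II error probability below 0.05.

*Example 2* A 10-city TSP

This is the size used by Shen et al. (2010), who certify the top 12% with $N=1000$. Take five pairwise disjoint edges of $\theta_H$. By Eq. 14 and inclusion–exclusion, the fraction of tours avoiding all five is

$$\sum_{j=0}^5(-2)^j\binom5j\frac{(9-j)!}{9!}=\frac{4688}{15120}>0.31.$$

Choose $G$ among these tours with $p=1/8$. Part 3 of Lemma 2 gives $\beta^*\ge5/45=1/9$ for every $N$, whereas $\beta_{\rm ind}<0.008$ for $N=1000$. Thus independence cannot be dropped from their theorem.

*Example 3* A TSP with metric tour lengths

The functions $J$ in Lemma 2 are specially built, but an error of order $1/n$ also occurs for ordinary tour lengths. Fix an edge $c^*$ of $\theta_H$. Give edge $c$ the length $3n+d_c$, where

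$$d_c=0\ \text{ off }\theta_H,\qquad d_c=1\ \text{ on }\theta_H\setminus\{c^*\},\qquad d_{c^*}=\tfrac32-n.$$

These lengths satisfy the triangle inequality. Subtract the constant $3n^2$ from all tour lengths. Then $J(\theta_H)=1/2$, and the tours disjoint from $\theta_H$ have $J=0$. Their fraction tends to $e^{-2}$ (Section B.3), so $\theta_H$ is outside the top $1/8$ for large $n$.

Let $\xi_c=-2n$ with probability $1/\binom n2$, and $\xi_c=0$ otherwise. With probability at least $2/(en)$, exactly one edge $c$ has nonzero noise and it lies in $\theta_H\setminus\{c^*\}$. In that case $\theta_H$ beats every tour that does not contain both $c$ and $c^*$. By Eq. 14,

$$\beta\ge\frac2{en}\Big(1-\frac{4N}{(n-1)(n-2)}\Big).$$

For $N=\lfloor(n-1)(n-2)/8\rfloor$ and $p=1/8$, this gives $\beta\ge1/(en)$, while $\beta_{\rm ind}=O(n^{-2})$.

## 6 Conclusions

For designs of equal size with additive I.I.D. component noises, comparison with uniform samples remains valid up to an extra error proportional to the mean overlap of the good designs. No knowledge of the performance function or the noise distribution is needed. For tours, in the range of Theorem 3, the resulting bound has the right order, and for fixed $p$ we also obtain the constant.

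Some questions remain. The best constant in Theorem 2 lies between 1 and 200, and we have not determined it. We have also not determined the worst error when $J$ is restricted to tour lengths. Finally, the bounds are weak when typical designs overlap in a constant fraction of their components, as with binary decision vectors.

# Appendix A Proof of Theorems 1 and 2

Sections A.1–A.3 prepare three estimates. Theorem 1 is proved in Section A.4, and Theorem 2 in Sections A.5 and A.6.

Fix $\eta>0$ and $v\in(0,1)$. Let $K=\{c:q_c>\eta\}$ be the set of frequent components, and let $\mathcal F$ be generated by their noises. Put

$$I_\theta=\mathbf 1\{U_\theta\le v\},\qquad y_\theta=\frac{E[I_\theta\mid\mathcal F]}v,\qquad Y=E_G\,y_\theta,\qquad a_\theta=\frac{|B_\theta\cap K|}{b_\theta}.$$

Then $y_\theta$ is a symmetric function of the noises in $B_\theta\cap K$. Also $Ey_\theta=1$ and $E_G\,a_\theta=P\{Q>\eta\}$. We write $\varphi(y)=y\ln y-y+1$, a nonnegative convex function.

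## A.1 The infrequent components

We prove that, for $\lambda>0$,

$$E[e^{-\lambda Z_v}\mid\mathcal F]\le\exp\Big(-\frac{1-e^{-\lambda\eta}}\eta\,vY\Big).\tag{17}$$

Given $\mathcal F$, the function $f_\theta=e^{-\lambda\eta I_\theta}$ depends only on the noises in $B_\theta\setminus K$. Give it the weight $w_\theta=1/(\eta|G|)$. The total weight at any $c\notin K$ is $q_c/\eta\le1$, and $\prod_\theta f_\theta^{w_\theta}=e^{-\lambda Z_v}$. Moreover,

$$E[f_\theta\mid\mathcal F]=1-(1-e^{-\lambda\eta})vy_\theta\le\exp\big(-(1-e^{-\lambda\eta})vy_\theta\big).$$

Now Eq. 2 gives Eq. 17.

## A.2 The frequent components

We bound the fluctuation of $Y$ in two ways. First, Eq. 3 gives

$$E\varphi(y_\theta)\le a_\theta\ln(1/v).\tag{18}$$

Second, let each $f_\theta$ be a bounded symmetric function of the noises in $B_\theta\cap K$, with $\operatorname{Var}f_\theta\le\gamma a_\theta$. By Eq. 4,

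$$\operatorname{Cov}(f_\theta,f_{\theta'})\le\gamma\,\frac{|B_\theta\cap B_{\theta'}\cap K|}{\sqrt{b_\theta b_{\theta'}}}\le\frac\gamma2\,|B_\theta\cap B_{\theta'}\cap K|\Big(\frac1{b_\theta}+\frac1{b_{\theta'}}\Big).$$

Averaging over $\theta,\theta'\in G$ gives

$$\operatorname{Var}(E_Gf_\theta)\le\gamma\rho_\eta.\tag{19}$$

Since $\operatorname{Var}y_\theta=\operatorname{Cov}(y_\theta,I_\theta/v)$, Eq. 4 also gives $\operatorname{Var}y_\theta\le a_\theta/v$. So Eq. 19 applies to $y_\theta$ with $\gamma=1/v$. The same calculation applies to $I_\theta$ with $\gamma=v$ and with $\mathcal C$ in place of $K$. Hence

$$\operatorname{Var}Y\le\rho_\eta/v,\qquad\operatorname{Var}Z_v\le\rho v.\tag{20}$$

## A.3 An elementary inequality

The following lemma gives the coefficient 1 of $P\{Q>\eta\}$ in Theorem 1.

**Lemma 3** *For all $s,y\ge0$,*

$$e^{-sy}\le e^{-s}-se^{-s}(y-1)+\varphi(y).$$

*Proof* Let $D(y)$ be the right side minus the left side. Then $D(1)=D'(1)=0$ and

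$$D''(y)=\frac{1-s^2ye^{-sy}}y.$$

The function $s^2ye^{-sy}$ increases up to $y=1/s$, where it equals $s/e$, and then decreases. If $s\le e$, then $D$ is convex and we are done.

Let $s>e$. Then $D''$ has two zeros $y_1<1/s<y_2$, and $y_2<1$ because $s^2e^{-s}\le4e^{-2}<1$. On $[y_2,\infty)$ the function $D$ is convex, hence nonnegative. On $[y_1,y_2]$ it is concave. By continuity it remains to treat $0<y\le y_1$.

There $u=sy$ satisfies $u\le1$ and $u^2e^{-u}\le y$. Since $\sum_{j\ge2}(j-1)/j!=1$,

$$u-1+e^{-u}=e^{-u}\sum_{j\ge2}\frac{(j-1)u^j}{j!}\le u^2e^{-u}\le y.$$

Thus $1-e^{-sy}\ge(s-1)y$. Also $1+s-sy\ge s$. Therefore

$$D(y)\ge y\ln y-y+(s-1)y+se^{-s}\ge-e^{1-s}+se^{-s}>0,$$

where the middle step minimizes over $y$. $\square$

## A.4 Proof of Theorem 1

Let $\kappa=(1-e^{-Np\eta})/\eta$. Apply Eq. 17 with $\lambda=Np$, and then Lemma 3 with $s=\kappa v$. Since $EY=1$,

$$E(1-pZ_v)^N\le Ee^{-\kappa vY}\le e^{-\kappa v}+\min\{1,E\varphi(Y)\}.$$

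The first term has integral at most $1/\kappa$ over $v\in(0,1)$.

By convexity and Eq. 18, $E\varphi(Y)\le P\{Q>\eta\}\ln(1/v)$, which has integral $P\{Q>\eta\}$. By $\varphi(y)\le(y-1)^2$ and Eq. 20, the second term is also at most $\min\{1,\rho_\eta/v\}$, which has integral $\rho_\eta\ln(e/\rho_\eta)$. Lemma 1 now gives Eq. 9. Equation 10 follows from $x/(1-e^{-x})\le1+x$.

For the optimality, let $G$ consist of $k\ge2$ designs that are disjoint from $\theta_H$, have $r<m$ components in common, and are otherwise pairwise disjoint. Add other designs so that $p=1/2$. With $\eta=1/k$, the right side of Eq. 10 is $1/(Np)+1/k+r/m$.

For $r=0$, part 1 of Lemma 2 gives $\bar\beta\ge1/(1+\min\{Np,k\})$. The ranges $1\ll Np\ll k$ and $1\ll k\ll Np$ show that the first two coefficients are optimal. For $r=1$, part 2 gives $\bar\beta\ge1/(m+1)$, and the range $1\ll m\ll\min\{Np,k\}$ settles the third. $\square$

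In the case $r=0$ we have $\rho=1/k$. Letting $N\to\infty$ and then $k\to\infty$ shows that the constant in Eq. 12 cannot be smaller than 1.

## A.5 The lower tail of $Z_v$

In this section we prove the main estimate,

$$\int_0^1P\{Z_v<v/4\}\,dv\le192\,\rho.\tag{21}$$

Take $\eta=8\rho$, so that $P\{Q>\eta\}\le1/8$ by Markov's inequality. The bound on $\operatorname{Var}Y$ in Eq. 20 is not integrable at $v=0$, so we truncate. Let

$$x=v^{-1/2},\qquad T=\frac{x-1}{\ln x}>1,\qquad\tilde y_\theta=\min\{y_\theta,T\},\qquad\tilde Y=E_G\,\tilde y_\theta\le Y.$$

The tangent to $\varphi$ at $x$ gives $\varphi(y)\ge(y-T)\ln x$. Hence $y_\theta-\tilde y_\theta\le\varphi(y_\theta)/\ln x$. By Eq. 18, $E(y_\theta-\tilde y_\theta)\le2a_\theta$, and so

$$E\tilde Y\ge1-2P\{Q>\eta\}\ge\tfrac34.$$

On $(0,T]$ we have $\varphi''\ge1/T$, and $\varphi$ increases on $[1,\infty)$. Thus $(\tilde y_\theta-1)^2\le2T\varphi(\tilde y_\theta)\le2T\varphi(y_\theta)$. Using Eq. 18 again,

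$$\operatorname{Var}\tilde y_\theta\le2Ta_\theta\ln(1/v)=4(v^{-1/2}-1)\,a_\theta.$$

The truncated function is still symmetric, so Eq. 19 applies. Chebyshev's inequality gives

$$P\{Y<\tfrac12\}\le16\operatorname{Var}\tilde Y\le64\rho\,(v^{-1/2}-1).$$

The right side has integral $64\rho$.

On the event $Y\ge1/2$, use Eq. 17 with $\lambda=(\ln2)/\eta$ and Markov's inequality:

$$P\{Z_v<v/4\mid\mathcal F\}\le\exp\Big(-\frac{(1-\ln2)\,v}{4\eta}\Big)\le e^{-v/(16\eta)}.$$

This has integral at most $16\eta=128\rho$. Adding the two parts proves Eq. 21.

## A.6 Proof of Theorem 2

Let $\psi(z)=(1-pz)^N$. On $[0,1]$ it is decreasing and convex, and $\psi''$ is nonincreasing. For every $z\in[0,1]$,

$$\psi(z)\le\psi(v)+\psi'(v)(z-v)+\tfrac12\psi''(v/4)(z-v)^2+\mathbf 1\{z<v/4\}.$$

For $z\ge v/4$ this is Taylor's formula. For $z<v/4$ it holds because $\psi\le1$ and the first three terms are nonnegative.

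Put $z=Z_v$ and take expectations. By $EZ_v=v$ and Eq. 20,

$$E\psi(Z_v)\le\psi(v)+\tfrac12\rho v\,\psi''(v/4)+P\{Z_v<v/4\}.$$

The first term has integral $\beta_{\rm ind}$. The second has integral

$$8\rho\int_0^{1/4}z\psi''(z)\,dz=8\rho\,\big[z\psi'(z)-\psi(z)\big]_0^{1/4}\le8\rho.$$

Together with Eq. 21 and Lemma 1, this proves Eq. 12. $\square$

# Appendix B Proof of Corollary 1 and Theorem 3

Throughout this appendix $L=\ln(1/p)$.

## B.1 The overlap in a spread search space

We prove Eq. 13. For every function $g$ on $\Theta$, Jensen's inequality and $E_Ge^g\le E_\Theta e^g/p$ give

$$E_G\,g\le L+\ln E_\Theta\,e^{g}.\tag{22}$$

Let $A$ be the set of designs sharing more than $m/2$ components with $\theta_H$, and let $\pi=E_G\mathbf 1_A$. A union bound over subsets of $\theta_H$ gives $E_\Theta\mathbf 1_A\le(4\sigma)^{m/2}$. Applying Eq. 22 to $g=\frac m2\ln\frac1{4\sigma}\cdot\mathbf 1_A$, for which $E_\Theta e^g\le2$, we get

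$$\pi\le\frac{2(L+\ln2)}{m\ln(1/(4\sigma))}\le\frac{4L}{m\ln(1/(4\sigma))}.\tag{23}$$

Outside $A$ we have $b_\theta\ge m/2$. Therefore, for every $\eta\ge0$,

$$\rho_\eta\le\pi+\frac2m\sum_{c:\,q_c>\eta}q_c^2.\tag{24}$$

Now let $K=\{c:q_c>e^2\sigma\}$ and $g(\theta)=\sum_{c\in\theta\cap K}\ln(q_c/\sigma)$. Expanding the product and using the spread condition,

$$E_\Theta\,e^g=E_\Theta\prod_{c\in K}\Big(1+\big(\tfrac{q_c}\sigma-1\big)\mathbf 1\{c\in\theta\}\Big)\le\prod_{c\in K}(1+q_c).$$

Since $K$ is disjoint from $\theta_H$, we have $E_G\,g=\sum_{c\in K}q_c\ln(q_c/\sigma)$. So Eq. 22 gives

$$\sum_{c\in K}q_c\big(\ln(q_c/\sigma)-1\big)\le L.$$

The function $q/(\ln(q/\sigma)-1)$ increases for $q\ge e^2\sigma$, and $q_c\le1$. Hence

$$\sum_{c\in K}q_c^2\le\frac L{\ln(1/\sigma)-1}\le\frac L{\ln(1/(4\sigma))}.$$

Also $\sum_{c\notin K}q_c^2\le e^2\sigma\sum_cq_c\le e^2\sigma m$. Insert these two bounds and Eq. 23 in Eq. 24 with $\eta=0$. As $\rho_0=\rho$ and $2e^2<15$, we obtain Eq. 13. $\square$

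## B.2 Upper bounds for tours

The tours have spread parameter $\sigma=2e/(n-1)$. For unions of disjoint paths this follows from Eq. 14 and $(n-1)!/(n-1-j)!\ge((n-1)/e)^j$. For a whole tour it follows from $2/(n-1)!\le\sigma^n$. No other nonempty set of edges lies in a tour.

Theorem 2 and Corollary 1 now give, for large $n$ and $p\le1/8$,

$$\beta^*\le\beta_{\rm ind}+O\Big(\frac1n+\frac L{n\ln n}\Big),$$

with an absolute constant. Since $\beta_{\rm ind}\le2/(1+Np)$, this proves the upper bound in part 1 of Theorem 3. It also shows that $\limsup_n\sup_N(\beta^*-\beta_{\rm ind})\le0$ when $L=o(n\ln n)$.

For part 3, fix $\varepsilon>0$. Let $q=2/(n-1)$, $\eta=(1+\varepsilon)q$, $K=\{c:q_c>\eta\}$ and $X(\theta)=|\theta\cap K|$. By Eq. 14, a given edge lies in a fraction $q$ of the tours, and two given edges lie in a fraction at most $q^2(n-1)/(n-2)$. As $q|K|\le n$, for $n\ge4$ we have

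$$E_\Theta(X-q|K|)^2\le q|K|+\frac{(q|K|)^2}{n-2}\le3q|K|.$$

On the other hand, $E_GX-q|K|\ge\varepsilon q|K|$. Thus

$$(\varepsilon q|K|)^2\le E_G(X-q|K|)^2\le3q|K|/p,$$

and $q|K|\le3/(\varepsilon^2p)$. Since $q_c\le q/p$, we get $\sum_{c\in K}q_c^2\le3q/(\varepsilon^2p^3)$. Also $\pi\le(4\sigma)^{n/2}/p$.

By Eq. 24, $\rho_\eta=O(n^{-2})$, with a constant depending only on $\varepsilon$ and $p$. Hence $\rho_\eta\ln(e/\rho_\eta)=o(1/n)$, and Eq. 9 gives

$$\beta^*\le\frac{(1+\varepsilon)\,q}{1-e^{-2Np/n}}+o(1/n)$$

uniformly in $N$. As $\varepsilon$ is arbitrary, this is the upper bound in Eq. 16.

## B.3 Lower bounds for tours

Fix $\theta_H$. For fixed $j$, all but $O(n^{j-1})$ of its $j$-edge subsets consist of vertex-disjoint edges. By Eq. 14, $E_\Theta\binom{|\theta\cap\theta_H|}j\to2^j/j!$. So $|\theta\cap\theta_H|$ is asymptotically Poisson with mean 2, and the fraction of tours with no edge in $\theta_H$ tends to $e^{-2}>1/8$. In all three parts we may therefore choose $G$ among these tours when $n$ is large.

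There are $n/q'$ edges outside $\theta_H$, where $q'=2/(n-3)$, and their frequencies $q_c$ have average $q'$. By concavity and part 1 of Lemma 2,

$$\beta^*\ge\frac1{1+h},\qquad h=\frac{1-(1-pq')^N}{q'}.\tag{25}$$

For fixed $p$ and $n,N\to\infty$, we have $h\to\infty$ and $h=(1+o(1))\frac n2(1-e^{-2Np/n})$. This completes part 3.

Since $h\le\min\{Np,1/q'\}$, Eq. 25 also gives

$$\beta^*\ge\max\Big\{\frac1{1+Np},\ \frac2{n-1}\Big\}.\tag{26}$$

Finally let $r=\lfloor L/\ln n\rfloor$. Then $r\le n-2$, because $p\ge1/|\Theta|$. Take a path of $r$ edges outside $\theta_H$. By Eq. 14, it lies in a fraction at least $n^{-r}\ge p$ of the tours. Choose $G$ among these tours. For $r\ge1$, part 2 of Lemma 2 gives $\beta^*\ge r/(n+r)\ge r/(2n)$, and for $r=0$ this is trivial. Together with Eq. 26,

$$\frac L{n\ln n}\le\frac{r+1}n\le\frac52\,\beta^*\qquad\text{for every }N.\tag{27}$$

Equations 26 and 27 complete part 1. Since $\beta_{\rm ind}\to0$ as $N\to\infty$, Eq. 27 gives $\sup_N(\beta^*-\beta_{\rm ind})\ge\frac25L/(n\ln n)$. With Section B.2, this completes part 2. $\square$
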